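# The Full Taxonomy of Data Selection Rates for ERMs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hanneke, Moran, Shlimovich and Yehudayoff proved a trichotomy for data selection in binary classification. The regret of a worst-case empirical risk minimizer trained on $n$ optimally chosen examples is always $1$, is eventually $0$, or lies between $\Omega(1/n)$ and $O(\log n/n)$. They asked which rates occur in the last case. We answer this question in two steps. First, for every class and every accuracy, we determine the required selection budget up to universal constants, using a dimension that interpolates between the VC dimension and the star number. Second, we give a necessary and sufficient condition for a function to be, up to constants, the budget function of some class. The condition includes a new constraint that ties together the rates at different scales.

**Keywords:** Data Selection, Empirical Risk Minimizers, $\varepsilon$-Nets, VC Dimension, Star Number.

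## 1 Introduction

When the learning rule is fixed, one can still choose the data on which it is trained. Hanneke, Moran, Shlimovich and Yehudayoff [HMSY25] studied how much this choice can achieve. One of their main results concerns empirical risk minimizers (ERMs) over an arbitrary class $\mathcal H\subseteq\{\pm1\}^X$.

For a dataset $D$, that is, a finite multiset of labeled examples, let $L_D(h)$ be the fraction of $D$ that $h$ misclassifies. The worst-case regret with $n$ selected examples is
$$
R_{\mathcal H}(n)=\sup_{\mathcal A,D}\ \min_{z_1,\dots,z_n\in D}\Big[L_D\big(\mathcal A(z_1,\dots,z_n)\big)-\min_{h\in\mathcal H}L_D(h)\Big],
$$
where $\mathcal A$ ranges over the ERMs for $\mathcal H$. The Binary Classification theorem of [HMSY25] distinguishes three regimes.

- If the VC dimension is infinite, then $R_{\mathcal H}(n)=1$ for all $n$.
- If the star number is finite, then $R_{\mathcal H}(n)=0$ for all large $n$.
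- Otherwise $R_{\mathcal H}(n)$ is $\Omega(1/n)$ and $O(\log n/n)$, with constants depending on $\mathcal H$.

The last regime contains most familiar classes, and both of its extremes are attained. The theorem does not say where a given class lies, and [HMSY25] pose the classification of the rates in this regime as an open problem.

> **Main Question.** Which property of a class determines its data selection rate, and which rates can occur?

We answer both parts. It is convenient to work with the inverse of the regret, the *budget function*
$$
B_{\mathcal H}(t)=\min\Big\{n\ge1:\ R_{\mathcal H}(n)\le \frac1{2t}\Big\},\qquad t=1,2,\dots,
$$
where $\min\emptyset=\infty$. Throughout, $|\mathcal H|\ge2$ and logarithms are in base 2.

### 1.1 Warmup: From Shattering to Regret

The lower bounds in the trichotomy come from shattered sets and from star sets. Both are special cases of the following notion.

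**Definition ($t$-fold star number).** A family of sets $\mathcal F$ *$t$-shatters* a finite set $Y$ if every subset of $Y$ has the form $Y\cap U$, where $U$ is a union of at most $t$ members of $\mathcal F$. The empty union is allowed. Let $v_t(\mathcal F)$ be the supremum of the sizes of $t$-shattered sets. For $h\in\mathcal H$, let
$$
\mathcal E_h=\big\{\{x: g(x)\ne h(x)\}:\ g\in\mathcal H\big\}.
$$
The *$t$-fold star number* of $\mathcal H$ is $\mathfrak s_t=\mathfrak s_t(\mathcal H)=\sup_{h\in\mathcal H}v_t(\mathcal E_h)$.

The sequence $\mathfrak s_1\le\mathfrak s_2\le\cdots$ starts at the VC dimension. Its supremum is the star number of Hanneke and Yang [HY15]: the largest size of a set $Y$ all of whose singletons are traces on $Y$ of a single family $\mathcal E_h$.

Suppose that $\mathcal E_h$ $t$-shatters $Y$, and label $Y$ by $h$. Whichever $n$ points are selected, the remaining points are exactly covered by at most $t$ disagreement regions. These regions come from hypotheses consistent with the selection, and one of them contains at least $(|Y|-n)/t$ points of $Y$. An ERM that returns a worst consistent hypothesis therefore shows that
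$$
R_{\mathcal H}(n)\ \ge\ \frac1t\Big(1-\frac n{|Y|}\Big). \tag{1}
$$
Our first theorem says that this argument is always tight up to constants.

### Organization

Section 2 states the results and sketches their proofs. Section 3 lists open questions, and Section 4 reviews earlier work. Full proofs are in Section 5.

## 2 Classification Rates

### 2.1 The Rate of a Given Class

> **Theorem 1 (Characterization).** For every class $\mathcal H$ and every $t\ge1$,
> $$\tfrac12\,\mathfrak s_t(\mathcal H)\ \le\ B_{\mathcal H}(t)\ \le\ 2^{64}\,\mathfrak s_t(\mathcal H).$$

There is no logarithmic gap, and the constants do not depend on the class or on its VC dimension. We have not tried to optimize them.

**Proof Sketch.** The lower bound is (1). For the upper bound, we must hit every disagreement region that contains a $1/(2t)$ fraction of the data. Keep a random half of the points. Some regions may lose much more than half of their points, and we restore these regions one by one. Their deficits add up to a deficit of their union. A random half is nearly balanced on all unions of $t$ regions, so very few points are restored. We repeat this step until $O(\mathfrak s_t)$ points remain.

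### 2.2 The Possible Rates

**Definition (Admissibility).** Let $A\ge1$. A nondecreasing function $b:\mathbb N\to[1,\infty)$ is *$A$-admissible* if, for all integers $1\le t\le T$,
$$
\text{(a)}\quad \frac{b(T)}{T}\le A\cdot\frac{b(t)}{t}\cdot\log\frac{2T}{t},
\qquad\qquad
\text{(b)}\quad b(t)\ge\frac{\min\{t,\,b(T)\}}{A}.
$$

Condition (a) limits how quickly the overhead $b(t)/t$ can grow from one scale to another. Condition (b) says that a budget which falls well below $t$ has essentially stopped growing. Our main result is that these are the only constraints.

> **Theorem 2 (Full Taxonomy).**
> 1. For every class $\mathcal H$ of finite VC dimension, $B_{\mathcal H}$ is $2^{70}$-admissible.
> 2. For every $A$-admissible function $b$, there is a class $\mathcal H$ of finite VC dimension such that
> $$\frac{b(t)}{72}\ \le\ B_{\mathcal H}(t)\ \le\ 2^{72}A\,b(t)\qquad\text{for all }t\ge1.$$

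**Proof Sketch.** A union of $Kt$ sets is a union of $K$ unions of $t$ sets. This gives $\mathfrak s_{Kt}=O(K\log(2K)\,\mathfrak s_t)$, and Theorem 1 transfers the inequality to budgets.

For the converse, we place a random set system at each scale where $b$ doubles. A system that is hard at scale $T$ is necessarily somewhat hard at smaller scales. We show that the random system is no harder there than condition (a) forces it to be.

In terms of the regret, the taxonomy reads as follows.

> **Corollary 3 (Rates between $1/n$ and $\log n/n$).** Consider the following condition on $f:\mathbb N\to(0,1]$: for some constant $C$ and all $n\le m$,
> $$n f(n)\ge\frac1C\qquad\text{and}\qquad m f(m)\le C\,n f(n)\log\frac{2m}{n}. \tag{2}$$
> 1. If $\mathcal H$ has finite VC dimension and infinite star number, then $R_{\mathcal H}$ is nonincreasing and satisfies (2).
> 2. If $f$ is nonincreasing and satisfies (2), then there are such a class $\mathcal H$ and an integer $\lambda$ with $R_{\mathcal H}(\lambda n)\le2f(n)$ and $R_{\mathcal H}(n)\ge f(\lambda n)/2$ for all large $n$. If also $f(2n)=\Omega(f(n))$, then $R_{\mathcal H}(n)=\Theta(f(n))$.

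**Example 1 (Slowly growing overheads).** If $g\ge1$ is nondecreasing and $g(2t)\le g(t)+O(1)$, then $t\,g(t)$ is admissible. Thus $(\log n)^{\alpha}/n$ for $0\le\alpha\le1$, $\log\log n/n$ and $\log^*n/n$ are all rates.

**Example 2 (Oscillation).** Let $T_j=2^{4^j}$ and $u_j(t)=\min\{t,T_j\}$. The function
$$
b(t)=\sup_{j\ge1}\frac{u_j(t)\log T_j}{\log(2T_j/u_j(t))}
$$
is admissible. It satisfies $b(\sqrt{T_j})=O(\sqrt{T_j})$ and $b(T_j)\ge T_j\log T_j$. A single class can therefore visit both extremes infinitely often.

**Example 3 (Forbidden rates).** Suppose $R_{\mathcal H}(n)=O(1/n)$ along a sequence of budgets $n$. By (2), $R_{\mathcal H}(m)=O(\log\log m/m)$ at $m=\lceil n\log n\rceil$. So the regret cannot stay at the level $\Theta(1/n)$ throughout $[n,n\log n]$ infinitely often, although both monotonicity and the bounds of [HMSY25] would allow this.

**Theorem 2 vs. the trichotomy.** The three regimes of [HMSY25] correspond to $B_{\mathcal H}$ being infinite, bounded, or finite and unbounded. In the last case, (b) gives $B_{\mathcal H}(T)=\Omega(T)$, and (a) with $t=1$ gives $B_{\mathcal H}(T)=O(T\log T)$. These are the earlier bounds. The constraints that were missing are the cases $t>1$ of (a).

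## 3 Future Research

**Finer resolution.** Our taxonomy identifies budgets that differ by a constant factor. It does not describe how $R_{\mathcal H}$ behaves inside a window $[n,Cn]$ in which it drops by more than a constant factor. The best constants in Theorem 1 are also unknown.

**The best ERM.** Like the trichotomy, our results concern worst-case tie-breaking. The rates of the best ERM, which [HMSY25] relate to proper sample compression, are not addressed here.

## 4 Related Work

The closest work is [HMSY25], from which we take the problem and its reduction to $\varepsilon$-nets. Their upper bounds rest on the $\varepsilon$-net theorem [HW87] and on the star number bound of [HY15].

Many individual growth rates of $\varepsilon$-nets are known. The logarithmic factor is necessary for random set systems [KPW92] and for halfspaces in $\mathbb R^4$ [PT13]. Hoshen and Samotij [HS26] recently showed that it is necessary for lines in the plane. Axis-parallel rectangles have a doubly logarithmic factor [AES10, PT13]. Shallow-cell complexity gives upper bounds [Var10, CGKS12], and Kupavskii, Mustafa and Pach [KMP16] constructed set systems that match them. Kupavskii and Zhivotovskiy [KZ17] give upper bounds through Alexander's capacity and the doubling constant.

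Thus the existence of intermediate net sizes is not new. The bounds above are tight for suitably chosen systems, whereas Theorem 1 is tight for each class and Theorem 2 gives the exact list of possibilities.

The VC dimension of unions was bounded by Blumer et al. [BEHW89], and Lemma 7 uses their argument. Eisenstat and Angluin [EA07] proved that bound tight by a random construction. The passage from shattering by unions to large nets, used in (1), underlies the lower bounds of [PT13, KMP16]. Csikós, Kupavskii and Mustafa [CKM18] used the same construction to determine the VC dimension of unions of halfspaces.

Repeated halving is a standard tool [MWW93], and halving with repairs appears in quasi-uniform sampling [Var10, CGKS12]. Our addition is to bound the cost of the repairs by the discrepancy of $t$-fold unions. Our random set systems are in the spirit of [KPW92, EA07], but we also need upper bounds for them at all smaller scales.

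## 5 Proofs

We use two standard facts.

- **Sauer–Shelah lemma.** A family of VC dimension at most $v$ on $N$ points has at most $\sum_{i\le v}\binom Ni$ members. For real $0<v\le N$, this sum is at most $(eN/v)^v$.
- **Hoeffding's inequality.** If $\xi\sim\mathrm{Bin}(u,1/2)$ with $u\ge1$, and $a>0$, then $\Pr[\xi<u/2-a]\le e^{-2a^2/u}$.

Note that $v_t(\mathcal F)$ is the VC dimension of the unions of at most $t$ members of $\mathcal F$. It does not increase when we pass to a subfamily or to traces on a subset.

### 5.1 Reduction to Nets

The following identity is implicit in [HMSY25]. Copies of a point in a multiset are treated as distinct elements.

**Lemma 4.** For every $n\ge1$,
$$
R_{\mathcal H}(n)=\sup_{h,Y}\ \min_{\substack{S\subseteq Y\\ 1\le|S|\le n}}\ \max\Big\{\frac{|E\cap Y|}{|Y|}:\ E\in\mathcal E_h,\ E\cap S=\emptyset\Big\},
$$
where $h\in\mathcal H$ and $Y$ is a nonempty finite multiset in $X$. In particular, $R_{\mathcal H}$ is nonincreasing.

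*Proof.* For "$\ge$", let $D$ be $Y$ labeled by $h$. Take an ERM that, on each sequence from $D$, returns a consistent hypothesis of largest loss on $D$.

For "$\le$", fix $\mathcal A$ and $D$, and let $h$ minimize $L_D$. Let $Y$ consist of the points of the examples that $h$ classifies correctly. If $Y$ is empty, every hypothesis has loss $1$ and the regret is $0$. Otherwise, select the examples in a minimizing set $S$, with repetitions if $|S|<n$. Since $h$ is consistent with them, so is the output $g$ of $\mathcal A$. Hence the region $E$ where $g\neq h$ misses $S$, and
$$
L_D(g)-L_D(h)\le \frac{|E\cap Y|}{|D|}\le\frac{|E\cap Y|}{|Y|}.\qquad\blacksquare
$$

### 5.2 Characterization: Proof of Theorem 1

**Lemma 5 (Halving).** Let $\mathcal F$ be a family of subsets of an $N$-element set $Y$. Suppose that $v_t(\mathcal F)\le v$, where $v\ge1$ and $N\ge2^{64}v$, and that every member has at least $N/(4t)$ elements. Put $\delta=(v/N)^{1/8}\le2^{-8}$. Then there is $Y'\subseteq Y$ with
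$$
|Y'|\le\big(\tfrac12+\delta\big)N\qquad\text{and}\qquad|F\cap Y'|\ge\big(\tfrac12-\delta\big)|F|\quad\text{for all }F\in\mathcal F.
$$

*Proof.* **Step 1: A balanced half.** Let $\mathcal U$ be the family of unions of at most $t$ members of $\mathcal F$. Since $\ln(ex)\le2\sqrt x-1$,
$$
|\mathcal U|\le(eN/v)^v\le\exp\big(2\sqrt{vN}-v\big).
$$
Let $W$ be a uniformly random subset of $Y$. For each $U\in\mathcal U$, the inequality
$$
|U\cap W|\ge\tfrac12|U|-\delta^2N \tag{3}
$$
fails with probability at most $e^{-2\delta^4N}=e^{-2\sqrt{vN}}$. It therefore fails for some $U$ with probability at most $e^{-v}<1/2$. Also, $|W|\le N/2$ with probability at least $1/2$. Fix a set $W$ with $|W|\le N/2$ that satisfies (3) for all $U\in\mathcal U$.

**Step 2: Repair.** Set $Z_0=\emptyset$. At step $j\ge1$, look for $F_j\in\mathcal F$ with
$$
|F_j\cap(W\cup Z_{j-1})|<\big(\tfrac12-\delta\big)|F_j|.
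$$
If there is none, stop. Otherwise put $P_j=F_j\setminus Z_{j-1}$ and $Z_j=Z_{j-1}\cup F_j$. Then
$$
|P_j\cap W|=|F_j\cap(W\cup Z_{j-1})|-|F_j\cap Z_{j-1}|<\tfrac12|P_j|-\delta|F_j|.
$$
The sets $P_1,\dots,P_j$ partition $Z_j$, so
$$
|Z_j\cap W|<\tfrac12|Z_j|-\delta\sum_{i\le j}|F_i|.
$$
If $j\le t$, then $Z_j\in\mathcal U$, and (3) gives $\sum_{i\le j}|F_i|<\delta N$. For $j=t$ this sum would be at least $N/4$, which is impossible.

So the process stops after fewer than $t$ repairs, and its final set $Z$ has at most $\delta N$ elements. The set $Y'=W\cup Z$ has both required properties. $\blacksquare$

**Proposition 6.** Let $\mathcal F$ be a family of subsets of a nonempty finite set $Y$, each of size at least $|Y|/(2t)$. If $v_t(\mathcal F)\le v$ and $v\ge1$, then some nonempty set of at most $2^{64}v$ points of $Y$ meets every member of $\mathcal F$.

*Proof.* We may assume $\mathcal F\ne\emptyset$. Start with $Y_0=Y$. While $|Y_i|>2^{64}v$, obtain $Y_{i+1}$ by applying Lemma 5 to the traces of $\mathcal F$ on $Y_i$, with $\delta_i=(v/|Y_i|)^{1/8}$.

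We must check that the traces remain large enough for the lemma to apply. Let $\rho_i=\min_{F}|F\cap Y_i|/|Y_i|$, so that $\rho_0\ge1/(2t)$. Each completed step keeps every trace nonempty and gives
$$
|Y_{i+1}|\le\tfrac34|Y_i|,\qquad \rho_{i+1}\ge\rho_i\,\frac{1-2\delta_i}{1+2\delta_i}\ge\rho_i(1-4\delta_i).
$$
The values $\delta_i$ used in these steps are at most $2^{-8}$, and consecutive ones satisfy
$$
\delta_i\le(3/4)^{1/8}\delta_{i+1}\le\tfrac{31}{32}\delta_{i+1}.
$$
Their sum is therefore at most $32\cdot2^{-8}=1/8$. Hence $\rho_i\ge\rho_0/2\ge1/(4t)$ after any number of steps, as needed.

The last set $Y_i$ has at most $2^{64}v$ points and meets every member. $\blacksquare$

*Proof of Theorem 1.* If some $\mathcal E_h$ $t$-shatters $Y$ and $n<|Y|/2$, then (1) gives $R_{\mathcal H}(n)>1/(2t)$. Thus $B_{\mathcal H}(t)\ge\mathfrak s_t/2$.

For the upper bound, assume $\mathfrak s_t<\infty$, and note that $\mathfrak s_t\ge1$ because $|\mathcal H|\ge2$. Fix $h$ and a multiset $Y$ as in Lemma 4. Let $\mathcal F$ consist of the traces of $\mathcal E_h$ on $Y$ that have size at least $|Y|/(2t)$. A $t$-shattered set cannot contain two copies of one point, so $v_t(\mathcal F)\le\mathfrak s_t$. Proposition 6 and Lemma 4 now give $R_{\mathcal H}(2^{64}\mathfrak s_t)\le1/(2t)$. $\blacksquare$

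### 5.3 Full Taxonomy: Proof of Theorem 2

#### Necessity

**Lemma 7.** Let $\mathcal H$ have finite VC dimension. For all positive integers $K,t,T$,
$$
\mathfrak s_{Kt}\le5K\log(2K)\,\mathfrak s_t\qquad\text{and}\qquad\mathfrak s_t\ge\min\{t,\mathfrak s_T\}.
$$

*Proof.* For the first inequality we may assume that $v=\mathfrak s_t$ is finite. Suppose that $\mathcal E_h$ $Kt$-shatters a set $Y$ of size $N\ge v$. Every subset of $Y$ is a union of $K$ traces of unions of at most $t$ regions. Hence $2^N\le(eN/v)^{vK}$, so $x=N/v$ satisfies $x/\log(ex)\le K$.

The function $x/\log(ex)$ is increasing for $x\ge1$. Put $\ell=\log(2K)\ge1$ and $x_0=5K\ell$. Then
$$
\log(ex_0)=\ell+\log(5e/2)+\log\ell<5\ell,
$$
so $x_0/\log(ex_0)>K$. It follows that $x<x_0$.

For the second inequality, suppose that $\mathcal E_h$ $T$-shatters $Y$. Each singleton of $Y$ is a union of traces, so it is itself a trace. Therefore every subset of $Y$ of size at most $t$ is $t$-shattered. $\blacksquare$

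*Proof of Theorem 2, Item 1.* Lemma 7 shows that every $\mathfrak s_t$ is finite. For $t\le T$, apply it with $K=\lceil T/t\rceil\le2T/t$ to get
$$
\mathfrak s_T\le\mathfrak s_{Kt}\le20\,\frac Tt\,\log\frac{2T}t\cdot\mathfrak s_t.
$$
Together with the second inequality of the lemma, this shows that $t\mapsto\mathfrak s_t$ is $20$-admissible. By Theorem 1, the nondecreasing function $B_{\mathcal H}$ is admissible with constant $20\cdot2^{65}<2^{70}$. $\blacksquare$

#### A Set System for One Scale

**Lemma 8.** For all integers $T\ge1$ and $G\ge8$, there is a family $\mathcal B$ on $4TG$ points with the following properties.

1. $v_T(\mathcal B)\ge TG/16$.
2. For all $1\le t\le T$, we have $v_t(\mathcal B)\le112\,t\big(1+G/\log(2T/t)\big)$.
3. Distinct members share at most $3+3G/\log(2T)$ points.

*Proof.* Arrange $M=4TG$ points in $G$ rows of $4T$ points each. Let $L=2^GT$. Draw $F_1,\dots,F_L$ independently, where each set contains one uniformly random point from each row, independently across rows. Let $\mathcal B=\{F_1,\dots,F_L\}$.

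**Property 1.** For $\sigma\in[L]^T$, let $U_\sigma=F_{\sigma_1}\cup\dots\cup F_{\sigma_T}$. Let $c(\sigma)$ be the number of indices $j$ with $F_j\subseteq U_\sigma$. The set $U_\sigma$ occupies at most a quarter of each row, so an index that does not occur in $\sigma$ is counted with probability at most $4^{-G}$. Thus
$$
\mathbb E\,c(\sigma)\le T+L4^{-G}\le2T.
$$
By Markov's inequality, with probability at least $1/2$ the average of $c(\sigma)$ over all $\sigma$ is at most $4T$.

On this event, at least half of the sequences have $c(\sigma)\le8T$. A given set equals $U_\sigma$ for at most $(8T)^T$ such sequences. The number of distinct unions is therefore at least
$$
\tfrac12\Big(\frac L{8T}\Big)^T\ge2^{(G-4)T}\ge2^{GT/2}=2^{M/8}.
$$
A family of VC dimension at most $M/64$ has at most $(64e)^{M/64}<2^{M/8}$ members. Hence $v_T(\mathcal B)>M/64=TG/16$.

**Property 2.** Write $K=T/t$. A $t$-shattered set is covered by $t$ members, so $v_t(\mathcal B)\le tG$. This proves the claim when $K<128$.

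For $K\ge128$, put
$$
a=\Big\lceil6+\frac{4G}{\log K}\Big\rceil,\qquad y=16ta.
$$
Call $t$ *bad* if there is a set $Y$ of $y$ points such that $|F_j\cap Y|\ge a$ for at least $y$ indices $j$. For a fixed $Y$ with $y_i$ points in row $i$,
$$
\Pr\big[|F_j\cap Y|\ge a\big]\le\sum_{\substack{I\subseteq[G]\\|I|=a}}\prod_{i\in I}\frac{y_i}{4T}\le\frac{(y/4T)^a}{a!}\le\Big(\frac{4e}K\Big)^a\le K^{-a/2}.
$$
We also have $\binom My\le(KG)^y$, $\binom Ly\le(K2^G)^y$ and $K^{-a/2}\le K^{-3}4^{-G}$. By independence and a union bound,
$$
\Pr[t\text{ is bad}]\le\big(K^2\,G\,2^G\,K^{-a/2}\big)^y\le K^{-y}\le128^{-t}.
$$
So the probability that some $t$ is bad is at most $1/127$.

Suppose that $t$ is not bad, and let $|Y|=y$. Fewer than $y$ members have at least $a$ points in $Y$. Every trace on $Y$ of a union of at most $t$ members is determined by at most $t\le y/16$ of these members, together with at most $ta=y/16$ further points of $Y$. The number of such traces is at most
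$$
\Big(\sum_{i\le y/16}\binom yi\Big)^2\le(16e)^{y/8}<2^y.
$$
Thus no set of size $y$ is $t$-shattered, and $v_t(\mathcal B)<y\le112t+64tG/\log K$. Property 2 follows because $\log(2K)\le\frac87\log K$.

**Property 3.** Let $a'=\lceil3+3G/\log(4T)\rceil$. The probability that two of the $L$ sets share at least $a'$ points is at most
$$
L^2\,2^G(4T)^{-a'}\le 8^GT^2\cdot(4T)^{-3}8^{-G}\le\frac1{64}.
$$
Otherwise all intersections have size at most $a'-1\le3+3G/\log(2T)$.

The total failure probability is at most $\frac12+\frac1{127}+\frac1{64}<1$. $\blacksquare$

#### Sufficiency

*Proof of Theorem 2, Item 2.* Let $b$ be $A$-admissible, and let $b_\infty=\sup_t b(t)$. We construct a class with
$$
\frac{b(t)}{36}\le\mathfrak s_t\le241A\,b(t)\qquad\text{for all }t\ge1. \tag{4}
$$
Theorem 1 then gives the claim.

**Construction.** Set $T_0=1$. Let $T_{j+1}$ be the least $T$ with $b(T)\ge2b(T_j)$, for as long as such a $T$ exists. Put $G_j=\lfloor b(T_j)/T_j\rfloor$.

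For each $j$ with $G_j\ge8$, take a family $\mathcal B_j$ from Lemma 8 with parameters $(T_j,G_j)$, on its own ground set $X_j$. We call these families *blocks*. Take a further disjoint set $X_*$ of $\lceil b_\infty\rceil$ points, countably infinite if $b_\infty=\infty$.

Let $\mathcal F$ consist of the members of all blocks and the singletons of $X_*$. Define
$$
\mathcal H=\{h_F:F\in\mathcal F\cup\{\emptyset\}\},
$$
where $h_F$ equals $+1$ exactly on $F$.

**Lower bound in (4).** Centering at $h_\emptyset$ gives $\mathfrak s_t\ge v_t(\mathcal F)$. Let $j$ be the last index with $T_j\le t$. Then
$$
b(t)<2b(T_j)<2T_j(G_j+1).
$$
If $G_j\ge8$, Property 1 gives $b(t)\le\frac94T_jG_j\le36\,\mathfrak s_t$. Otherwise $b(t)<16t$, and the singletons give $\mathfrak s_t\ge\min\{t,b_\infty\}\ge b(t)/16$.

**Upper bound in (4).** Fix a center $h_{F_0}$. Its disagreement regions are the sets $F\triangle F_0$ with $F\in\mathcal F\cup\{\emptyset\}$. Suppose that they $t$-shatter $Y$. Outside $F_0$, the sets $F\triangle F_0$ and $F$ agree, so $\mathcal F$ $t$-shatters $Y'=Y\setminus F_0$. We bound four parts of $Y$ separately.

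*Points of $F_0$.* Let $x\in Y\cap F_0$. The singleton $\{x\}$ is the trace on $Y$ of some $F\triangle F_0$ with $F\ne F_0$. This $F$ contains all the other points of $Y\cap F_0$. If $F_0\in\mathcal B_j$, then Property 3 and condition (a), applied to the scales $1$ and $T_j$, give
$$
|Y\cap F_0|\le4+\frac{3G_j}{\log(2T_j)}\le4+3A\,b(1)\le7A\,b(t).
$$
The final bound also holds when $F_0$ is a singleton or is empty.

*Points of $X_*$.* The set $Y'\cap X_*$ is covered by at most $t$ singletons. By condition (b), its size is at most $\min\{t,\lceil b_\infty\rceil\}\le2A\,b(t)$.

*Blocks with $T_j\le t$.* The values $b(T_j)$ at least double with each index. So these blocks have at most
$$
\sum_{T_j\le t}4T_jG_j\le4\sum_{T_j\le t}b(T_j)\le8\,b(t)
$$
points in total.

*Blocks with $T_j>t$.* Let $J$ index those blocks of this kind that meet $Y'$, and assume $J\ne\emptyset$. For $j\in J$ we have $b(T_j)\ge8T_j>t$, so condition (b) gives $t\le A\,b(t)$.

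For $j\in J$, let $t_j\ge1$ be the least integer such that $\mathcal B_j$ $t_j$-shatters $Y'\cap X_j$. Choose $Q_j\subseteq Y'\cap X_j$ that cannot be obtained with fewer than $t_j$ members. The set $\bigcup_{j\in J}Q_j$ is the trace on $Y'$ of a union of at most $t$ members of $\mathcal F$. The ground sets are disjoint, so
$$
\sum_{j\in J}t_j\le t.
$$
Property 2, the inequality $t_j\le t$, and condition (a) now yield
$$
|Y'\cap X_j|\le112\,t_j\Big(1+\frac{G_j}{\log(2T_j/t)}\Big)\le112\,t_j\Big(1+\frac{A\,b(t)}t\Big)\le224A\,b(t)\,\frac{t_j}t.
$$
These blocks therefore contribute at most $224A\,b(t)$ points.

Adding the four parts gives $|Y|\le(7+2+8+224)A\,b(t)=241A\,b(t)$. This proves (4). In particular, the VC dimension $\mathfrak s_1$ is finite. $\blacksquare$

### 5.4 Regret Rates: Proof of Corollary 3

Write $R=R_{\mathcal H}$ and $B=B_{\mathcal H}$.

**Item 1.** By Lemma 4, $R$ is nonincreasing. Applying that lemma to a star set of size $2n$ gives $R(n)\ge1/(2n)$.

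For the second inequality in (2), suppose first that $\varepsilon=R(n)\le1/2$. Put $t=\lfloor1/(2\varepsilon)\rfloor\ge1/(4\varepsilon)$. Then $B(t)\le n$, so $\mathfrak s_t\le2n$. With $C_1=2^{68}$, Theorem 1 and Lemma 7 give
$$
B(Kt)\le C_1K\log(2K)\,n\qquad\text{for all integers }K\ge1.
$$
Let $x=m/n\ge1$ and $K=\lfloor x/(C_1\log(2x))\rfloor$. If $K\ge1$, then $B(Kt)\le m$, and so
$$
R(m)\le\frac1{2Kt}\le\frac{2\varepsilon}K\le4C_1\,\varepsilon\,\frac{\log(2x)}x.
$$
If $K=0$, the same final bound follows from $R(m)\le\varepsilon$. This proves the inequality, with the universal constant $4C_1$, for all $n\ge n_0:=B(1)$.

For $n<n_0$ we have $nR(n)>1/2$. We also have $mR(m)\le4C_1n_0\log(2m/n)$ for all $m\ge n$: this is trivial if $m<n_0$, and otherwise it follows from the inequality at $n_0$. Enlarging the constant covers these cases.

**Item 2.** Taking $n=1$ in (2) shows that $f(m)\to0$. Define the nondecreasing function
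$$
b(t)=\min\{n:f(n)\le1/(2t)\}.
$$
The first inequality in (2) gives $b(t)\ge2t/C$, and hence condition (b).

For condition (a), let $t\le T$, $K=T/t$ and $x=\lceil C'K\log(2K)\rceil$. If $C'$ is large enough in terms of $C$, then $C\log(2x)/x\le1/K$. The second inequality in (2) then gives
$$
f\big(x\,b(t)\big)\le\frac{f(b(t))}K\le\frac1{2T}.
$$
Thus $b(T)\le x\,b(t)$, which is condition (a) with a suitable constant.

By Theorem 2, there are a class of finite VC dimension and an integer $\lambda$ with $b/\lambda\le B\le\lambda b$. Its star number is infinite by Theorem 1, because $B$ is unbounded. Let $n$ be large enough that $f(n)\le1/2$.

- For $t=\lfloor1/(2f(n))\rfloor$ we have $b(t)\le n$. Hence $R(\lambda n)\le1/(2t)\le2f(n)$.
- For $t=\lfloor1/(2f(\lambda n))\rfloor+1$ we have $b(t)>\lambda n$, so $B(t)>n$. Hence $R(n)>1/(2t)\ge f(\lambda n)/2$.

Finally, if $f(2n)=\Omega(f(n))$, then changing $n$ by a bounded factor changes $f(n)$ by a bounded factor. The two inequalities and the monotonicity of $R$ then give $R(n)=\Theta(f(n))$. $\blacksquare$
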